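# Narrow escape in a cylindrical microdomain with many targets: reduction to a planar problem with uniform error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian particle starts uniformly in a reflecting cylinder of height $h$ and is absorbed by targets on the floor. For one small disk at the center of a flat circular cylinder, Reingruber and Holcman derived a formal approximation of the mean escape time $\tau$, with a numerically computed coefficient. We prove the more general law $\tau\approx\tau^*+h^2/(3D)$, where $\tau^*$ is the escape time of a planar problem with modified targets. The relative error is bounded independently of the base and of the number of targets. The targets must be separated from each other and from the wall by a margin $d$. Each may be an arbitrary compact set of radius $a$ with $a(a+h)\ll d^2$ or, if $h\ll d$, a disk of any radius or a set that is smooth on the scale $d$. When all targets are smooth, the modification is an erosion by $2h\ln2/\pi$ and the relative error is $O(h^3/d^3)$, with optimal exponent. For a centered disk in a cylinder of radius $R\gg a$, we show that the Reingruber–Holcman formula is asymptotically exact if and only if $h\ll R^2/a$, and we prove sharp bounds and expansions for its coefficient. The reduction also gives capture probabilities in a laterally open cylinder.

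## 1 Introduction

The narrow escape time (NET) is the mean time that a confined Brownian particle needs to find a small absorbing target. For a disk of radius $a$ on the boundary of a fixed three-dimensional domain $V$, it is asymptotic to $|V|/(4aD)$, where $D$ is the diffusion constant. Higher-order and multi-target expansions are known, both formal [1, 2, 3] and rigorous [4, 5]. They keep the domain fixed, and so do not cover a thin compartment such as the synaptic cleft.

Reingruber and Holcman [6] considered a circular cylinder of radius $R$ and height $h$, with one disk at the center of the floor. For $a,h\ll R$ they found

$$\tau\approx\tau_0:=\frac{|V|}{aD}A(\beta)+\frac{R^2}{8D}\Big(4\ln\frac Ra-3\Big),\qquad \beta=\frac ha. \tag{1}$$

Here $A$ is their coefficient $a_0/\sqrt2$. They computed it from a truncated linear system and found values between about $0.07$ and $0.25$. They gave no error bound, expected (1) to persist up to $h\sim R$, and left open the case of several non-concentric or clustered targets.

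Grebenkov and Krapf [7] later treated one centered disk in an open cylinder, and Grebenkov and Skvortsov [8] gave an approximation for elongated domains. An effective radius for a trap in a slab appears in the formal analysis of Grebenkov, Kolokolnikov, Lindsay and Ward [9]. Buttazzo, Cardone and Nazarov [10] use a logarithmic capacity in a layer, with error estimates, for elastic plates clamped on a small area. To our knowledge, no earlier estimate is uniform in the number of targets and in the ratio of their size to the height.

We prove such an estimate here. Let $V=B\times(0,h)$, where $B\subset\mathbb R^2$ is a bounded Lipschitz domain. The targets $T_1,\dots,T_N\subset B$ are compact sets of positive Newtonian capacity in the floor $z=0$. The rest of the boundary is reflecting, and $\tau$ is the mean absorption time for a uniform starting point. Put

$$G(x,z)=-\ln|x|+2\sum_{n\ge1}K_0(k_n|x|)\cos k_nz,\qquad k_n=\frac{n\pi}h,\qquad \delta=\frac{2\ln 2}{\pi}\,h .$$

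The *effective radius* $a^*$ of a target $T$ is defined by

$$-\ln a^*=\min_\mu\mathcal E(\mu),\qquad \mathcal E(\mu)=\iint G(x-y,0)\,d\mu(x)\,d\mu(y),$$

where $\mu$ ranges over probability measures on $T$. The barycenter of the minimizer is the *center* of $T$. For a disk, $a^*=a\,e^{-2\pi\beta A(\beta)}$ (Section 2.1).

Each target is given a margin $d_i>0$, a cell $\Omega_i$, a planar substitute $T_i^*$ and a parameter $\varepsilon_i$, in one of three ways.

- **Type I (small set or cluster).** $T_i$ is arbitrary and lies within distance $a_i$ of its center $x_i$. Then $\Omega_i=\{|x-x_i|<a_i+d_i\}$, $T_i^*=\{|x-x_i|\le a_i^*\}$ and $\varepsilon_i=a_i(a_i+h)/d_i^2$.
- **Type II (disk).** $T_i$ is a disk of any radius $a_i\ge h$. Then $\Omega_i$ and $T_i^*$ are as in type I, and $\varepsilon_i=h^2/d_i^2$.
- **Type III (smooth set).** $T_i$ is the closure of an open set with $C^4$ boundary. The normal segments extending a distance less than $d_i$ on both sides are disjoint, and the curvature satisfies $|\kappa^{(j)}|\le d_i^{-1-j}$ for $j=0,1,2$. Then $\Omega_i=\{\operatorname{dist}(x,T_i)<d_i\}$, $T_i^*=\{x\in T_i:\operatorname{dist}(x,\partial T_i)\ge\delta\}$ and $\varepsilon_i=h^2/d_i^2$.

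Let $\tau^*$ be the mean time for planar reflected Brownian motion, started uniformly in $B$ with the same $D$, to reach $\bigcup T_i^*$.

**Theorem 1.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. If the cells are disjoint subsets of $B$ and $\varepsilon=\max_i\varepsilon_i\le\varepsilon_0$, then*

$$\Big|\tau-\tau^*-\frac{h^2}{3D}\Big|\le C\varepsilon\,\tau^* . \tag{2}$$

*If all targets are of type III, then (2) holds with $\varepsilon^{3/2}$ in place of $\varepsilon$. Neither exponent can be increased.*

The types may be mixed, and targets of types II and III need not be small. For disks of arbitrary radii, the relative error is at most a constant times $\max_i h\min(a_i,h)/d_i^2$. For one centered disk, solving the planar problem gives

$$D\tau^*=\frac{R^2}2\Big(\ln\frac R{a^*}-\frac34\Big)+\frac{a^{*2}}2-\frac{a^{*4}}{8R^2}, \tag{3}$$

and the first term is exactly $D\tau_0$. In this geometry we can remove every restriction on the height.

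**Theorem 2.** *For one centered disk with $a\le R/4$ and every $h>0$,*

$$\Big|\tau-\tau_0-\frac{h^2}{3D}\Big|\le C\,\frac aR\,\tau_0 ,$$

*with $C$ absolute. As $a/R\to0$, we have $\tau/\tau_0\to1$ if and only if $ah/R^2\to0$.*

**Theorem 3.** *For every $\beta>0$, with $\gamma$ Euler's constant,*

$$\frac{\ln2}{\pi^2}<A(\beta)<\frac14,\qquad 0\le\frac14-\frac{\ln(4\beta)-\gamma}{2\pi\beta}-A(\beta)\le\frac{\zeta(3)}{8\pi\beta^3}. \tag{4}$$

*As $\beta\to0$,*

$$e^{-2\pi\beta A(\beta)}=1-\frac{2\ln2}\pi\,\beta-\frac{\zeta(3)}{4\pi^3}\,\beta^3+O(\beta^4). \tag{5}$$

*In particular, both constants in the first inequality are sharp.*

The limiting value $\ln2/\pi^2$ is familiar from thin-film contact resistance [11, 12], and a two-term expansion of the form in (4) is obtained formally in [9]. The new content of Theorem 3 is the global bounds and the higher terms of (5).

Section 2 proves these theorems, except for (5), which is proved in the Appendix. We lift the planar solution to three dimensions, using the classical ground-state substitution for extended targets, and bound each error by the energy in its own cell. This is why the constants do not depend on $B$ or $N$. Section 3 treats a laterally open cylinder.

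## 2 Mean time to reach the targets in a closed cylinder

We set $D=1$. The symbol $\lesssim$ hides an absolute constant. We write

$$\bar u(x)=\frac1h\int_0^hu(x,z)\,dz,\qquad\langle u\rangle=\int\bar u\,dx,\qquad r=|x| .$$

Boundary value problems are understood in $H^1$, with Dirichlet conditions holding up to a set of zero capacity.

### 2.1 The layer solution and the edge profile

The function $G/(2\pi h)$ is the Neumann function of the infinite layer. Near the origin $G$ is $h/|(x,z)|$ plus a smooth function, and $G\to-\infty$ as $r\to\infty$. Frostman's theorem [13] therefore applies, after even periodic reflection in $z$. The minimizer $\mu$ for a target $T$ is unique, and

$$W(x,z)=-\ln a^*-\int G(x-y,z)\,d\mu(y)$$

is locally bounded, locally $H^1$, and vanishes on $T$. For $\psi\in H^1$ with bounded support,

$$\langle\nabla W\cdot\nabla\psi\rangle=-2\pi\int\psi(y,0)\,d\mu(y),\qquad\bar W(x)=\int\ln\frac{|x-y|}{a^*}\,d\mu(y). \tag{6}$$

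For the disk $r\le a$, the measure $\mu$ is radial, so $\bar W=\ln(r/a^*)$ for $r\ge a$. The function $W/(2\pi\beta)$ is the inner solution of [6], and $A$ is by definition its vertical mean at $r=a$. Thus

$$\lambda:=\ln(a/a^*)=2\pi\beta A(\beta).$$

The function $H=W-\ln_+(r/a)$ is bounded and its gradient decays exponentially. For bounded axisymmetric $\psi$ of finite energy that vanish on the disk, (6) gives

$$\langle\nabla H\cdot\nabla\psi\rangle=2\pi\bar\psi(a),\qquad\text{and so}\qquad\langle|\nabla H|^2\rangle=2\pi\lambda . \tag{7}$$

The corresponding solution for a straight edge is classical:

$$w_0(t,z)=\operatorname{Re}\int_0^{t+iz}\big(1-e^{-\pi u/h}\big)^{-1/2}du .$$

It is harmonic in $\mathbb R\times(0,h)$, vanishes for $z=0$, $t\le0$, and is reflecting on the rest of the boundary. With $b_n=4^{-n}\binom{2n}n$ and $l_n=(n+\frac12)\pi/h$,

$$w_0=\begin{cases}t+\delta-\sum_{n\ge1}b_nk_n^{-1}e^{-k_nt}\cos k_nz,&t\ge0,\\[2pt] \sum_{n\ge0}b_nl_n^{-1}e^{l_nt}\sin l_nz,&t\le0 .\end{cases} \tag{8}$$

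Here we used $\sum_{n\ge1} b_n/n=2\ln2$.

The function $\bar w_0''=h^{-1}(e^{-\pi t/h}-1)^{-1/2}\mathbf 1_{t<0}$ is the density of $y=\frac{2h}\pi\ln\sin\Theta$, with $\Theta$ uniform on $(0,\pi/2)$. From

$$\mathbb E\,e^{\pi uy/h}=\frac{\Gamma(u+\frac12)}{\sqrt\pi\,\Gamma(u+1)} \tag{9}$$

the first three cumulants of $y$ are $-\delta$, $h^2/3$ and $-12\zeta(3)h^3/\pi^3$. Since $\bar w_0(t)=\mathbb E(t-y)_+$, it follows that

$$\int\big(\bar w_0-(t+\delta)_+\big)\,dt=\frac{h^2}6 . \tag{10}$$

### 2.2 Bounds for the coefficient $A(\beta)$

We prove (4). Take $a=1$, so that $h=\beta$. The method of images [14, 8.526] gives

$$G(x,0)=\frac hr+\gamma-\ln4h-\sum_{j\ge1}\Big(\frac1j-\frac1{\sqrt{j^2+r^2/(4h^2)}}\Big).$$

The sum lies between $0$ and $\zeta(3)r^2/(8h^2)$. On the unit disk, the minimum of $\iint|x-y|^{-1}d\mu\,d\mu$ is $\pi/2$, and always $\iint|x-y|^2d\mu\,d\mu\le2$. This proves the second part of (4). That part implies $A<1/4$ for $\beta\ge1$, and $A>0.19$ for $\beta\ge8$.

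For the remaining heights, put $H_0=w_0-t_+$ and $\rho(t)=\overline{|\nabla H_0|^2}$. By (8), the $t$ and $z$ derivatives each contribute half of $\rho$, and for $t>0$

$$\rho(t)=\sum_{n\ge1}b_n^2e^{-2k_nt},\qquad\rho(-t)=\sum_{n\ge0}b_n^2e^{-2l_nt},\qquad\rho(t)\le e^{-\pi t/h}\rho(-t).$$

For $\psi$ vanishing on the absorbing half-line we have

$$\int\overline{\nabla H_0\cdot\nabla\psi}\,dt=\bar\psi(0). \tag{11}$$

In particular $\int\rho=\delta$. Regard $H_0$ as an axisymmetric function by setting $t=r-1$. Then (7) gives

$$0\le\frac1{2\pi}\langle|\nabla(H-H_0)|^2\rangle=\lambda-\delta+\int\rho(t)\max(t,-1)\,dt . \tag{12}$$

If $h\le8$, then $te^{-\pi t/h}<\min(t,1)$ for $t>0$, so the last integral is negative. Hence $\lambda>\delta$, which is $A>\ln2/\pi^2$.

If $h\le1$, take $\psi(t,z)=H|_{r=e^t}$ in (11). By (7), $\int\overline{\psi_t^2+e^{2t}\psi_z^2}\,dt=\lambda=\bar\psi(0)$. The Cauchy–Schwarz inequality shows that the integral in (11) converges and that

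$$\lambda\le\int\rho(t)\,\frac{1+e^{-2t}}2\,dt\le\frac\delta{1-2h/\pi}. \tag{13}$$

The last step uses that every exponential in $\rho$ has decay rate at least $\pi/h$. Thus $A<0.2$ for $\beta\le1$, and (4) is proved.

We also need a decay estimate for a disk of any radius $a$. For $r\ge a$,

$$W-\bar W=\sum_{n\ge1}\alpha_n\frac{K_0(k_nr)}{K_0(k_na)}\cos k_nz .$$

Since $K_1\ge K_0$, the energy of this sum is at least $\pi a\sum k_n\alpha_n^2$, and the Bessel ratio is at most $e^{-k_n(r-a)}$. By (7) and $\lambda\le\pi h/(2a)$, both $\sum\alpha_n^2$ and $\overline{W^2}(a)$ are $\lesssim h^2/a^2$. For $r\le a$, expand $W$ in $\sin l_nz$ and use $I_0(lr)/I_0(la)\lesssim e^{-l(a-r)/2}$. Since $a-a^*\le a\lambda<2h$, we obtain

$$a^2\,\overline{\big(W-\ln_+(r/a^*)\big)^2}\lesssim h^2e^{-|r-a|/h}. \tag{14}$$

### 2.3 Reduction to one cell

We treat a slightly more general problem, which also serves in Section 3. Let $\Sigma$ be a possibly empty union of arcs of $\partial B$, and let $s,c_1,\dots,c_N\in\mathbb R$. Put

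$$\mathcal J(u)=\langle|\nabla u|^2-2su\rangle .$$

Let $J$ be the minimum of $\mathcal J$ over $u\in H^1(V)$ with $u=c_i$ on $T_i$ and $u=0$ on $\Sigma\times(0,h)$. Let $J^*$ be its minimum over functions in $H^1(B)$ equal to $c_i$ on $T_i^*$ and to $0$ on $\Sigma$. Let $f$ be the planar minimizer, and write

$$E=\int_B|\nabla f|^2,\qquad E_i=\int_{\Omega_i}|\nabla f|^2,\qquad\|\nabla\psi\|_i^2=\int_{\Omega_i}\overline{|\nabla\psi|^2}.$$

In $\Omega_i$ we have $\Delta f+s=\nu_i$, where

$$\nu_i=q\,d\sigma+s\mathbf 1_{T_i^*}\,dx .$$

Here $\sigma$ is arclength on $\partial T_i^*$, and $q$ is the derivative of $f$ along the normal pointing out of $T_i^*$. Let $T^{\rm e}$ be the union of the $T_i^*$ of types II and III.

**Lemma.** *Under the assumptions of Theorem 1, for each $i$ there is $Y_i\in H^1(V)$, supported above a compact subset of $\Omega_i$, such that $f+Y_i=c_i$ on $T_i$ and*

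$$\Big|\mathcal J(f+Y_i)-\mathcal J(f)+\frac{h^2}3s^2|T^{\rm e}\cap\Omega_i|\Big|\lesssim\varepsilon_iE_i . \tag{15}$$

*Moreover, for $\psi$ vanishing on $T_i$, the residual $\mathcal R_i(\psi)=\int\bar\psi\,d\nu_i-\langle\nabla Y_i\cdot\nabla\psi\rangle$ satisfies*

$$|\mathcal R_i(\psi)|^2\lesssim\varepsilon_iE_i\,\|\nabla\psi\|_i^2 . \tag{16}$$

*For type III, both bounds hold with $\varepsilon_i^{3/2}$ if $s^2|T^{\rm e}\cap\Omega_i|$ is replaced by $s\,\nu_i(\Omega_i)$.*

Assume the lemma, and let $U=f+\sum Y_i$. For every admissible variation $\psi$,

$$\mathcal J(U+\psi)=\mathcal J(U)-2\sum_i\mathcal R_i(\psi)+\langle|\nabla\psi|^2\rangle .$$

The cells are disjoint, so (16) and the Cauchy–Schwarz inequality give $0\le\mathcal J(U)-J\lesssim\varepsilon E$. Summing (15), we obtain

$$\Big|J-J^*+\frac{h^2}3s^2|T^{\rm e}|\Big|\lesssim\varepsilon E . \tag{17}$$

The next two subsections prove the lemma. We drop the index $i$ and, by subtracting a constant, take $c_i=0$. There $E$ denotes the energy in the cell.

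### 2.4 Small targets

Let $T$ be of type I with center $0$. Since $\varepsilon_0$ is small, $a\le d/100$. Put $g=\ln_+(r/a^*)$. For $r<d$ we can write $f=pg+f_1$, where $f_1=0$ for $r\le a^*$, and otherwise

$$f_1=-\frac s4(r^2-a^{*2})+\sum_{m\ne0}\hat f_m\big(r^{|m|}-a^{*2|m|}r^{-|m|}\big)e^{im\vartheta}.$$

The angular modes are orthogonal in energy. The radial energy in $d/2<r<d$ controls $p^2+s^2d^4$, and the full radial energy then controls $p^2\ln(d/a^*)$. The other modes give $\sum|m||\hat f_m|^2d^{2|m|}\lesssim E$. With $M=\sqrt E/d$, we conclude that

$$|p|\lesssim Md,\qquad|s|\lesssim M/d,\qquad|\nabla^jf_1|\lesssim Mr^{1-j}\quad(a^*< r\le d/2,\ 0\le j\le3). \tag{18}$$

The effective radius is monotone under inclusion, so (4) gives $a^*\le a$ and $\ln(d/a^*)\gtrsim1+h/a$. Hence

$$p^2(a^2+h^2)/d^2\lesssim\varepsilon E . \tag{19}$$

Choose smooth radial cutoffs $\chi$ and $\eta$. The function $\chi$ decreases from $1$ to $0$ on $d/4\le r\le d/2$, and $\eta$ does so on $2a\le r\le3a$. Set

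$$v=W-g,\qquad Y=p\chi v-\eta f_1,\qquad f_2=(1-\eta)f_1 .$$

Then $f+Y=pW$ for $r<2a$, so $f+Y$ vanishes on $T$. If $\omega$ is the uniform probability on $r=a^*$, then (6) gives

$$\langle\nabla v\cdot\nabla\psi\rangle=2\pi\int\bar\psi\,d\omega-2\pi\int\psi(\cdot,0)\,d\mu . \tag{20}$$

Write $v=\bar v+\sum v_n\cos k_nz$, where $v_n=-2K_0(k_n|\cdot|)*\mu$. The barycenter of $\mu$ is $0$, and $K_0(u)\le K_1(u)\le1/u$. On the support of $\nabla\chi$ we therefore have

$$|\bar v|+d|\nabla\bar v|\lesssim\frac{a^2}{d^2},\qquad|v_n|\lesssim\frac1{k_nd},\qquad|\nabla v_n|\lesssim\frac1d . \tag{21}$$

In particular $\langle v^2|\nabla\chi|^2\rangle\lesssim(a^2+h^2)/d^2$. By (6), the circular mean of $\bar v$ vanishes for $r\ge a$, and has modulus at most $\ln(a/r)$ for $r<a$.

*Energy.* Since $f$ is the planar minimizer and $\eta f_1=0$ on $T^*$,

$$\mathcal J(f-\eta f_1)-\mathcal J(f)=\int|\nabla(\eta f_1)|^2\lesssim M^2a^2 .$$

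Adding $p\chi v$ changes $\mathcal J$ by

$$p^2\big\langle2\nabla g\cdot\nabla(\chi v)+|\nabla(\chi v)|^2\big\rangle+2p\int\big(\nabla f_2\cdot\nabla(\chi\bar v)-s\chi\bar v\big).$$

By (20) with $\psi=\chi^2v$, the coefficient of $p^2$ equals

$$\langle v^2|\nabla\chi|^2\rangle-2\pi\int\bar W\,d\omega+2\pi\int g\,d\mu .$$

The last two terms cancel by (6). In the term containing $f_2$ we integrate by parts. Since $f_2=0$ for $r\le2a$ and $\bar v$ is harmonic for $r>a$, only the support of $\nabla\chi$ contributes, and it gives $O(Ma^2/d)$. Also $|s\int\chi\bar v|\lesssim|s|a^2\lesssim Ma^2/d$. Together with (18) and (19), this proves (15).

*Residual.* For $\psi$ vanishing on $T$, (20) applied to $\chi\psi$ gives

$$\mathcal R(\psi)=\int_{r<3a}(\Delta f_2+s)\bar\psi+p\langle\psi\nabla\chi\cdot\nabla v\rangle-p\langle v\nabla\chi\cdot\nabla\psi\rangle .$$

The function $\Delta f_2+s$ is $O(M/a)$, and its integral over $r<3a$ is zero. By Poincaré's inequality, the first term is $O(Ma\|\nabla\psi\|)$.

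In the second term, $\nabla\chi\cdot\nabla\bar v$ also has zero integral, so it contributes $O(|p|a^2d^{-2}\|\nabla\psi\|)$. If $\psi_n$ are the cosine coefficients of $\psi$, the remaining modes contribute at most a constant times

$$\frac{|p|}d\sum_{n\ge1}\|\psi_n\|_{L^2(\Omega)}\lesssim\frac{|p|h}d\Big(\sum_{n\ge1}k_n^2\|\psi_n\|^2_{L^2(\Omega)}\Big)^{1/2}\lesssim\frac{|p|h}d\|\nabla\psi\| .$$

The third term is bounded by Cauchy–Schwarz and (21). Now (19) gives (16).

The same construction covers type II disks with $a<100h$. For these, $a(a+h)\lesssim h^2$ and $h^2s^2|T^*|\lesssim h^2E/d^2$.

### 2.5 Boundary layer analysis for extended targets

It remains to treat type III, and type II with $a\ge100h$. Let $t$ be the signed distance to $\partial T$, positive outside. We use the following objects.

| | $w$ | $g$ | $X$ | $\Omega'$ |
|---|---|---|---|---|
| Type II | $a^*W$ | $a^*\ln_+(r/a^*)$ | $0$ | $\Omega$ |
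| Type III | $w_0(t,z)$ | $(t+\delta)_+$ | $(\Delta t)\nabla t$ | $\{-d/2<t<d/2\}$ |

For type III, normal coordinates have Jacobian $1+\kappa t$, and $\Delta t=\kappa/(1+\kappa t)$. Hence in both cases $\operatorname{div}X=0$ and $|X|\le2/d$ in $\Omega'$. There,

$$\Delta w=X\cdot\nabla w,\qquad\Delta g=X\cdot\nabla g+d\sigma|_{\partial T^*}.$$

The function $w$ vanishes on $T$ and is reflecting on the rest of both faces. The function $g$ vanishes on $T^*$ and is at most $2h$ on $T$. Put $v=w-g$. By (8) and (14),

$$\bar v=0\ \text{ outside }T,\qquad\overline{v^2}+\big|\overline{w^2}-g^2\big|\lesssim h^2e^{-|t|/h}. \tag{22}$$

For $\psi$ vanishing on $T$ we also have

$$\int_{\Omega'}e^{-|t|/2h}\,\overline{\psi^2}\lesssim h^2\|\nabla\psi\|^2 . \tag{23}$$

Indeed, $\overline{\psi^2}\le h^2\overline{\psi_z^2}$ above $T$. Integrating along a normal then gives $\overline{\psi^2}(t)\lesssim(t+h)\int_{-h}^t\overline{|\nabla\psi|^2}$ for $t>0$. Since the Jacobian lies between $1/2$ and $2+|t|/h$ in this range, (23) follows.

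Let $\phi\in C_c^2(\Omega')$ satisfy $f=\phi g$ on $T$; it is constructed below. Then $\phi=q$ on $\partial T^*$. Define

$$Y=\phi v+Z,\qquad Z=s\,\eta_0(x)\,\frac{z(2h-z)}2,\qquad\eta_0=\min\big(1,(-t/h)_+\big).$$

Above $T$ we have $f+Y=\phi w+Z$, which vanishes at $z=0$. The errors will be measured by

$$Q=h^2\int_{\Omega'}e^{-|t|/2h}m^2,\qquad m=|s|+|\nabla\phi|+|\phi X|+h|\Delta\phi| .$$

*Residual.* Let $\psi$ vanish on $T$. We test the equations for $w$ and $g$ with $\phi\psi$ and integrate by parts horizontally. This gives

$$\langle\nabla(\phi v)\cdot\nabla\psi\rangle=\int q\bar\psi\,d\sigma+\langle v(2\nabla\phi+\phi X)\cdot\nabla\psi\rangle+\langle v\psi(\Delta\phi+X\cdot\nabla\phi)\rangle .$$

Integration by parts in $z$ gives $\langle Z_z\psi_z\rangle=s\int\eta_0\bar\psi$. The line integral cancels in $\mathcal R$, which leaves

$$\mathcal R(\psi)=s\int(\mathbf 1_{T^*}-\eta_0)\bar\psi-\big\langle\big(\nabla_xZ+v(2\nabla\phi+\phi X)\big)\cdot\nabla\psi\big\rangle-\langle v\psi(\Delta\phi+X\cdot\nabla\phi)\rangle .$$

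Both $\mathbf 1_{T^*}-\eta_0$ and $\nabla_xZ$ are supported in $-2h\le t\le0$. Thus $\mathcal R(\psi)=\langle F_1\cdot\nabla\psi+h^{-1}F_0\psi\rangle$, with $F_0,F_1$ supported above $\Omega'$ and

$$\overline{F_0^2+|F_1|^2}\lesssim h^2e^{-|t|/h}m^2 .$$

By (23), and because $|\nabla Z|+|Z|/h\lesssim|s|h$,

$$|\mathcal R(\psi)|^2\lesssim Q\|\nabla\psi\|^2,\qquad|\mathcal R(Z)|\lesssim Q . \tag{24}$$

*Energy.* The cross term between $f$ and $\phi v$ involves only $\bar v$. This is supported in $T$, where $f=\phi g$. Hence

$$\mathcal J(f+\phi v)-\mathcal J(f)=\langle|\nabla(\phi w)|^2\rangle-\int|\nabla(\phi g)|^2-2s\int\phi\bar v .$$

Testing the equation for $w$ with $\phi^2w$ gives

$$\langle|\nabla(\phi w)|^2\rangle=\int\overline{w^2}\,\big(|\nabla\phi|^2+\phi X\cdot\nabla\phi\big).$$

The same identity holds for $g$, and by (22) the difference of the two is $O(Q)$. Adding $Z$ changes $\mathcal J$ by $-2\mathcal R(Z)-\langle|\nabla Z|^2\rangle$, and $\langle|\nabla Z|^2\rangle=\frac{h^2}3s^2|T^*|+O(Q)$. Therefore

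$$\mathcal J(f+Y)-\mathcal J(f)=-\frac{h^2}3s^2|T^*|-2s\int\phi\bar v+O(Q). \tag{25}$$

*Choice of $\phi$ for type III, and for type II with $a>d/100$.* For $\sigma\in\partial T^*$, let $M(\sigma)^2$ be the mean of $|\nabla f|^2$ over the disk of radius $d/1000$ about $\sigma$. Then $d\int M^2d\sigma\lesssim E$. Testing $-\Delta f=s$ with a bump function in the part of this disk outside $T^*$ gives $|s|\lesssim M(\sigma)/d$.

The boundary Schauder estimates [15] now give $|\nabla^jf|\lesssim M(\sigma)d^{1-j}$ for $j\le3$, in the disk of half the radius and outside $T^*$. Both $f$ and $g$ vanish on $\partial T^*$, where $|\nabla g|=1$. So $f/g$ is $C^2$ up to this curve. We extend it across the curve by a $C^2$ reflection and cut it off at a distance comparable to $d$. The result is a function $\phi$ with $|\nabla^j\phi|\lesssim M(\sigma)d^{-j}$ for $j\le2$ along the normal through $\sigma$. Hence $m\lesssim M(\sigma)/d$, and

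$$Q\lesssim\frac{h^3}{d^3}E,\qquad\Big|s\int\phi\bar v\Big|\lesssim\frac{h^2}{d^2}E .$$

With (24) and (25), this proves (15) and (16).

For type III, use normal coordinates based on $\partial T^*$. The product of $\phi$ and the Jacobian is $q+O(M(\sigma)(|t|+h)/d)$. By (10) and (22),

$$2s\int\phi\bar v=\frac{h^2}3\,s\int q\,d\sigma+O\Big(\frac{h^3}{d^3}E\Big).$$

Inserting this in (25) proves the last assertion of the lemma.

*Choice of $\phi$ for type II with $100h\le a\le d/100$.* The decomposition of Section 2.4 and the bounds (18) apply. Take $\phi=p\chi/a^*+\phi_1$, where $\phi_1$ is $f_1/g$, extended as above and cut off on the scale $a$. Then $|\nabla^j\phi_1|\lesssim Ma^{-j}$, so $m\lesssim M/a$ and $|\phi|\lesssim Md/a$. Since $\int e^{-|t|/2h}dx\lesssim ha$,

$$Q\lesssim M^2h^3/a,\qquad\Big|s\int\phi\bar v\Big|\lesssim M^2h^2 .$$

Both are $\lesssim h^2E/d^2$. This completes the proof of the lemma. $\square$

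### 2.6 Escape time for a uniform initial distribution

We prove the estimates of Theorem 1. Take $\Sigma=\emptyset$, $s=1$ and all $c_i=0$. Then $J=-|B|\tau$ and $J^*=-E=-|B|\tau^*$.

If all targets are of type III, then $\sum\nu_i(\Omega_i)=|B|$. The derivation of (17), with the refined form of the lemma, gives (2) with $\varepsilon^{3/2}$.

In general, (17) gives (2) once we show that

$$h^2|B'|\lesssim\varepsilon E,\qquad B'=B\setminus T^{\rm e}.$$

Define $\theta=1$ outside the cells. In a cell of type I put $\theta=\min\big(1,\ln_+(r/a^*)/\ln(d/a^*)\big)$. In the other cells put $\theta=\min(1,\operatorname{dist}(x,T^*)/d)$. In each cell,

$$\int_{\Omega_i}\theta\gtrsim|\Omega_i\cap B'|,\qquad\int_{\Omega_i}|\nabla\theta|^2\lesssim\frac{\varepsilon}{h^2}|\Omega_i\cap B'| .$$

For type I this follows from $\ln(d/a^*)\gtrsim1+h/a$. For the other types, $|\nabla\theta|\le1/d$, and the Jacobian is nonnegative and affine along each normal, so the weighted mean of $\theta$ along a normal is at least $1/3$. Since $\theta$ vanishes on every $T_i^*$,

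$$E\ge\frac{(\int\theta)^2}{\int|\nabla\theta|^2}\gtrsim\frac{h^2|B'|}\varepsilon .$$

This proves (2). The exponents are shown to be optimal at the end of the next subsection.

### 2.7 A centered disk in a cylinder of arbitrary height

Let $G_V$ be the Neumann function of $V$ with zero mean, and let $\mu_T$ be the hitting distribution for a uniform start. The mean time from a given point is $\tau-|V|\int G_V\,d\mu_T$, and it vanishes on $T$. Hence $\iint G_V\,d\mu_T\,d\mu=\tau/|V|$ for every probability measure $\mu$ on $T$ of finite energy. Since $G_V$ is positive semidefinite,

$$\tau=|V|\min_\mu\iint G_V\,d\mu\,d\mu .$$

The minimizer $\mu_T$ is radial. For radial $\mu$, separation of variables gives

$$|V|\iint G_V\,d\mu\,d\mu=\frac{R^2}2\Big(\mathcal E(\mu)+\ln R-\frac34\Big)+\frac12\int r^2d\mu+R^2\sum_{n\ge1}\frac{K_1(k_nR)}{I_1(k_nR)}\Big(\int I_0(k_nr)\,d\mu\Big)^2 .$$

With $\Phi_\alpha(u)=K_1(u)I_0(\alpha u)^2/I_1(u)$, it follows that

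$$R^2\sum_{n\ge1}\Phi_0(k_nR)\le\tau-\tau_0\le\frac{a^2}2+R^2\sum_{n\ge1}\Phi_{a/R}(k_nR). \tag{26}$$

Uniformly for $0\le\alpha\le1/4$, the difference $|\Phi_\alpha(u)-2u^{-2}|$ is $O(1+|\ln u|)$ for $u\le1$ and $O(u^{-2})$ for $u\ge1$. It therefore has a decreasing integrable majorant. Since $\sum2k_n^{-2}=h^2/3$, (26) gives

$$|\tau-\tau_0-h^2/3|\lesssim a^2+Rh .$$

By (4), $\tau_0\asymp R^2\big(h/a+\ln(R/a)\big)$ for $a\le R/4$. This proves the estimate in Theorem 2.

Thus, as $a/R\to0$, we have $\tau/\tau_0\to1$ exactly when $h^2/\tau_0\to0$. This ratio is always $\lesssim ah/R^2$. If $ah/R^2\ge c>0$ along a subsequence, then $h/a\ge c(R/a)^2$ dominates $\ln(R/a)$, and the ratio is $\gtrsim c$. Theorem 2 follows. $\square$

Finally we show that the exponents in Theorem 1 are optimal. Take a centered disk with $a=1$. In both examples below, the sums in (26) tend to zero even after multiplication by $R^2$, so $\tau=\tau_0+O(1)$.

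- Regard the disk as type I, with $d=R-1$, $h=\ln R$ and $R\to\infty$. By (3), the left side of (2) is asymptotic to $h^2/3$, and $\varepsilon\tau^*\asymp h^2$.
- Regard it as type III, with $d=1$, $R=h^{-2}$ and $h\to0$. Now (3) holds with $1-\delta$ in place of $a^*$. By (5), the left side of (2) is $\frac{R^2}2\ln\frac{1-\delta}{a^*}+O(1)\asymp R^2h^3$. This is comparable to $\varepsilon^{3/2}\tau^*/|\ln\varepsilon|$. $\square$

## 3 Capture probabilities in a laterally open cylinder

Now let $\Sigma\times(0,h)$ be absorbing as well. For $S\subset\{1,\dots,N\}$, let $\pi_S(x,z)$ be the probability of absorption by a target with index in $S$. Let $P_S$ be its mean over $V$, and put $\mathcal K_S=\langle|\nabla\pi_S|^2\rangle$. Then $Dh\mathcal K_S$ is the steady flux per unit concentration difference between these targets and the remaining absorbing boundary. Stars denote the planar quantities, and $\tau^*$ now includes absorption on $\Sigma$.

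**Theorem 4.** *Under the assumptions of Theorem 1, for every $\Sigma$ and $S$,*

$$|\mathcal K_S-\mathcal K_S^*|\le C\varepsilon\,\mathcal K_S^*,\qquad|P_S-P_S^*|\le C\varepsilon\Big(\frac{D\tau^*\mathcal K_S^*}{|B|}\Big)^{1/2}.$$

*Proof.* Take $c_i=\mathbf 1_{i\in S}$. The minimizer is $\pi_S$ plus $s$ times the mean absorption time, and these two functions are orthogonal in energy. Hence

$$J=\mathcal K_S-2s|B|P_S-s^2|B|\tau .$$

The same identity holds with stars, and $E=\mathcal K_S^*+s^2|B|\tau^*$. Setting $s=0$ in (17) gives the first bound. The odd part of (17) in $s$ gives

$$|s|\,|B|\,|P_S-P_S^*|\lesssim\varepsilon\big(\mathcal K_S^*+s^2|B|\tau^*\big).$$

Optimizing in $s$ gives the second bound. $\square$

For a centered disk and a fully open wall,

$$\mathcal K^*=\frac{2\pi}{L},\qquad P^*=\frac{1-(a^*/R)^2}{2L},\qquad L=\ln\frac Ra+2\pi\beta A(\beta).$$

Together with (5), this gives the first correction to the planar flux for $h\ll a\ll R$, which was left aside in [7].

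## 4 Discussion and conclusion

Under the separation assumptions of Theorem 1, the third dimension has two effects on the NET. It shrinks each target, and it adds the mean time $h^2/(3D)$ needed to reach the floor. Formula (1) is the leading part of this law for one centered disk. For $a\ll R$ it remains valid well beyond $h\sim R$, and fails when $h$ becomes comparable to $R^2/a$.

For smooth targets the shrinking is an erosion by $\delta\approx0.441\,h$, and curvature produces no correction at second order. For the synaptic dimensions used in [6], $a=50$ nm and $h=20$ nm, the erosion is $8.83$ nm, and the cubic term of (5) contributes a further $0.03$ nm.

The estimates concern a uniform starting point, and we have not computed the absolute constants. Large targets with rough boundaries are not covered.

## Appendix. The effective radius of a disk for $\beta\ll1$

We prove (5). Take $a=1$ and put $t=r-1$, $r_0=1-\delta$ and $\ell=t+\delta$. By (12) and (13),

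$$\lambda=\delta+O(h^2),\qquad\frac1{2\pi}\langle|\nabla(H-H_0)|^2\rangle\le\int\rho(t)\Big(\frac{e^{-2t}-1}2+\max(t,-1)\Big)dt=O(h^3).$$

Then (23) gives

$$\int_{1/2}^2e^{-|t|/2h}\,\overline{(H-H_0)^2}\,dr=O(h^5). \tag{27}$$

The function $\tilde w=r^{-1/2}w_0(t,z)$ satisfies $\Delta\tilde w=\tilde w/(4r^2)$, with the same conditions as $W$ on both faces. Apply Green's identity to $\tilde w$ and $W$ on $1/2<r<2$. Apply it also to $r^{-1/2}\ell$ and $\ln(r/a^*)$ on $r_0<r<2$. By the mode expansions of Section 2, the boundary term at $r=1/2$ is exponentially small, and the terms at $r=2$ agree up to an exponentially small error. Subtracting,

$$\sqrt{r_0}\,\ln\frac{r_0}{a^*}=\frac14\int_{1/2}^2r^{-3/2}\Big(\overline{w_0W}-\ell_+\ln\frac r{a^*}\Big)dr+O(e^{-c/h}).$$

The bracket equals $\overline{(w_0-\bar w_0)H}$ for $t>0$. For $t<0$ it equals $\overline{w_0H}-\ell_+(\ell+O(h^2))$. By (8) and (27), replacing $H$ by $H_0$ and $r^{-3/2}$ by $1$ costs $O(h^4)$. Hence

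$$\ln\frac{r_0}{a^*}=\frac\Lambda4+O(h^4),\qquad\Lambda=\int_{\mathbb R}\big(\overline{w_0^2}-\ell_+^2\big)\,dt . \tag{28}$$

To compute $\Lambda$, let $\bar v=\bar w_0-\ell_+$, and let $w_n$, $n\ge1$, be the cosine coefficients of $w_0$. Then

$$\overline{w_0^2}-\ell_+^2=\frac12\sum_{n\ge1}w_n^2+\bar v^2+|\ell|\bar v+\ell\bar v .$$

The last term integrates to one sixth of the third cumulant of $y$, that is, to $-2\zeta(3)h^3/\pi^3$.

Let $\varphi(\xi)=\mathbb Ee^{-i\xi(y+\delta)}$. By (9), $|\varphi|^2=\tanh(h\xi)/(h\xi)$. Since $w_n''-k_n^2w_n=2\bar w_0''$, the Fourier transforms of $w_n$ and $\bar v$ in the variable $\ell$ are $-2\varphi/(\xi^2+k_n^2)$ and $(1-\varphi)/\xi^2$. We use Plancherel's theorem, (10), and the identities

$$|\ell|=\frac1\pi\int\frac{1-\cos\xi\ell}{\xi^2}\,d\xi,\qquad\sum_{n\in\mathbb Z}\frac1{\xi^2+k_n^2}=\frac{h\coth h\xi}\xi .$$

The first three terms then integrate to

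$$\frac1{2\pi}\int\Big(|\varphi|^2\sum_{n\in\mathbb Z}\frac1{(\xi^2+k_n^2)^2}-\frac1{\xi^4}+\frac{h^2}{3\xi^2}\Big)d\xi=\frac{2h^3}\pi\int\Big(\frac u{\sinh u}-1+\frac{u^2}6\Big)\frac{du}{u^4}.$$

The last integrand equals $2\sum_{j\ge1}(-1)^{j-1}(j\pi)^{-2}(u^2+j^2\pi^2)^{-1}$, so the expression is $3\zeta(3)h^3/\pi^3$. Therefore $\Lambda=\zeta(3)h^3/\pi^3$, and (28) gives (5). $\square$

## References

1. M. J. Ward, J. B. Keller, Strong localized perturbations of eigenvalue problems, *SIAM J. Appl. Math.* 53 (1993).
2. S. Pillay, M. J. Ward, A. Peirce, T. Kolokolnikov, An asymptotic analysis of the mean first passage time for narrow escape problems, Part I, *Multiscale Model. Simul.* 8 (2010).
3. A. F. Cheviakov, M. J. Ward, R. Straube, An asymptotic analysis of the mean first passage time for narrow escape problems, Part II, *Multiscale Model. Simul.* 8 (2010).
4. L. Carillo, T. Lelièvre, T. Normand, G. Stoltz, U. Vaes, The narrow escape problem in arbitrary dimension, arXiv:2608.02212.
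5. L. Delande, T. Lelièvre, B. Nectoux, T. Normand, The two-dimensional narrow escape problem with deterministic initial condition, arXiv:2610.32829.
6. J. Reingruber, D. Holcman, The narrow escape problem in a flat cylindrical microdomain with application to diffusion in the synaptic cleft, arXiv:1104.1090.
7. D. S. Grebenkov, D. Krapf, Steady-state reaction rate of diffusion-controlled reactions in sheets, arXiv:1911.00948.
8. D. S. Grebenkov, A. T. Skvortsov, Mean first-passage time to a small absorbing target in three-dimensional elongated domains, arXiv:2202.07405.
9. D. S. Grebenkov, T. Kolokolnikov, A. E. Lindsay, M. J. Ward, The mean first-reaction time on a thin filament in a 3-D domain, arXiv:2610.38715.
10. G. Buttazzo, G. Cardone, S. A. Nazarov, Thin elastic plates supported over small areas, I and II, arXiv:1507.03903 and arXiv:1601.04912.
11. P. M. Hall, Resistance calculations for thin film patterns, *Thin Solid Films* 1 (1968).
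12. P. Zhang, Y. Y. Lau, R. S. Timsit, On the spreading resistance of thin-film contacts, *IEEE Trans. Electron Devices* 59 (2012).
13. N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.
14. I. S. Gradshteyn, I. M. Ryzhik, *Table of Integrals, Series, and Products*, Academic Press.
15. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
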